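\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ph}{\varphi}

\title{Infinite pairwise-coupled sums of geometric terms for random walks with transitions in all directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Boucherie and Goseling proved that the stationary distribution of a non-singular homogeneous nearest-neighbour walk in the quarter-plane is never an infinite sum of geometric terms if the walk can step north, northeast or east. We determine how far this extends to non-negative, absolutely convergent sums whose parameters are positive, bounded and contain an infinite pairwise-coupled set. When the curve of interior balance is an oval, the two boundary polynomials need at least eight zeros on it, whatever the eigenvalue in the balance equations. For an invariant measure they need at least ten. The nearest-neighbour model has at most eight, so the restriction on the steps holds without any recurrence assumption. Both bounds are attained by walks that step in all eight directions. The first example is a quasi-stationary distribution in the original model, with killing at the origin. The second has longer jumps along the axes and finitely many modified states. It is an invariant measure of infinite mass in which every coefficient is positive.
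\end{abstract}

\section{Introduction}

One of the most useful forms that a measure on the quarter-plane can take is a sum of geometric terms,
\begin{equation}\label{eq:sum}
m(i,j)=\sum_{(\rho,\sigma)\in\Gamma}\alpha(\rho,\sigma)\rho^i\sigma^j .
\end{equation}
If $m$ solves the balance equations of a random walk, then $\Gamma$ lies on an algebraic curve, and the equations on the axes link each term to the terms that share one of its coordinates. Following these links produces a chain, called a pairwise-coupled set.

Chen, Boucherie and Goseling \cite{CBG} showed that, for a positive recurrent homogeneous walk, an infinite chain requires the absence of interior steps to the north, northeast and east, and that it requires a negative coefficient. The first condition has a geometric cause. If such steps occur, an infinite chain leaves the unit square, and the measure cannot be finite.

That argument does not apply to invariant measures of infinite mass. Nor does it apply to quasi-stationary distributions, for which the positive part of the curve can be an oval inside the unit square. On an oval the chain follows an irrational rotation, and convergence of \eqref{eq:sum} becomes a small-divisor problem.

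We study this problem for non-singular walks, non-negative $m$, bounded $\Gamma\subset(0,\infty)^2$ and absolutely summable $\alpha$. Let $Z$ be the total number of zeros on the oval of the two polynomials that express balance on the axes. Our results are the following.
\begin{enumerate}
\item An infinite pairwise-coupled set on an oval requires $Z\ge8$ for every eigenvalue, and $Z\ge10$ if $m$ is invariant (Theorem~\ref{thm:lower}). Here bounded jumps along the axes and finitely many exceptional states are allowed.
\item In the model of \cite{CBG}, an invariant measure with an infinite pairwise-coupled set excludes steps to the north, northeast and east, even if the walk is transient or null recurrent (Theorem~\ref{thm:norec}).
\item In the same model this fails for quasi-stationary distributions. There is a positive recurrent walk with all eight steps which, when killed with a suitable probability at the origin, has a quasi-stationary distribution given by one infinite chain in $(0,1)^2$ (Theorem~\ref{thm:qsd}). It has $Z=8$.
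\item Take any interior law with all eight steps, non-zero componentwise non-negative drift and irrational rotation. With suitable bounded jumps along the axes and finitely many exceptional states, it has an invariant measure of infinite mass given by one infinite chain with positive coefficients (Theorem~\ref{thm:pos}). Some of these examples have $Z=10$.
\end{enumerate}
In both examples the chain is dense in the oval and the coefficients decay as fast as one wishes.

Infinite chains originate in the compensation approach of Adan, Wessels and Zijm \cite{AWZ}. They have since been used for counting walks \cite{ALR}, for harmonic functions \cite{HRT} and for reflected Brownian motion \cite[Section~12]{Fr}. In these works the steps lie in a half-plane or the covariance is degenerate. For walks that step north or east, finite chains are studied in \cite{CBG1,CBG2,AD}, and \cite[Theorem~2]{CBG2} bounds the length of a chain inside the unit square. We know of no earlier convergent infinite chain on an oval.

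The description of the links by two involutions and a rotation is due to Malyshev; see \cite{FIM}. Lemma~\ref{lem:denjoy} is in the spirit of Denjoy's theorem \cite{De} and of its analogues for critical circle maps, \cite{Yo} and \cite[Lemma~3.8]{GY}. It treats a cocycle that has both zeros and poles. The nested construction in Lemma~\ref{lem:select} is the one that Khintchine \cite{Kh} used for singular vectors. Irregular convergence of related $q$-series with $|q|=1$ is studied in \cite{DLPS}.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:curve} parametrizes the curve. The necessary conditions are proved in Section~\ref{sec:constraints} and the examples are built in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} discusses what remains open.

\section{Model}\label{sec:model}

We consider a random walk on $\mathbb N_0^2$ with transition matrix $P$. In the interior, the step $(s,t)\in\{-1,0,1\}^2$ has probability $p_{s,t}$. On the horizontal axis, the step $(s,1)$ has probability $p_{s,1}$ and the step $(s,0)$ has probability $h_s$. On the vertical axis, $(1,t)$ has probability $p_{1,t}$ and $(0,t)$ has probability $v_t$. There are no other steps, and only finitely many $h_s$ and $v_t$ are non-zero. The drift is $(M_x,M_y)=\sum(s,t)p_{s,t}$.

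\begin{definition}[Homogeneity]
The walk is \emph{eventually homogeneous} if these rules hold at all but finitely many states, and each exceptional state has finitely many successors. It is \emph{homogeneous} if, moreover, $h_s=v_s=0$ for $|s|>1$, the origin is the only exceptional state, and the origin moves to $(1,0)$, $(0,1)$, $(1,1)$ with probabilities $h_1$, $v_1$, $p_{1,1}$ and otherwise holds.
\end{definition}

Homogeneous walks are the model of \cite{CBG}.

\begin{definition}[Balance]
Let $\lambda>0$. A measure $m$ is \emph{$\lambda$-balanced} if $mP=\lambda m$ at all but finitely many states. It is \emph{invariant} if $mP=m$ at all states. The walk \emph{killed at the origin with probability $\kappa$} has the matrix $P_\kappa$ obtained by subtracting $\kappa$ from the holding probability of the origin. A probability measure with $mP_\kappa=\lambda m$ is a \emph{quasi-stationary distribution} of that walk.
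\end{definition}

\begin{definition}[Induced measure, pairwise-coupled set]
A countable set $\Gamma$ \emph{induces} $m$ if \eqref{eq:sum} holds at all states with real non-zero coefficients. A set is \emph{pairwise-coupled} if any two of its points are joined by a finite sequence in the set in which consecutive points share a coordinate.
\end{definition}

Define
\begin{align}
Q(x,y)&=\sum_{s,t}p_{s,t}x^{1-s}y^{1-t}-\lambda xy=a(x)y^2+b(x)y+c(x),\label{eq:Q}\\
H(x,y)&=a(x)y+h(x),\qquad h(x)=\sum_s h_sx^{1-s}-\lambda x,\label{eq:H}
\end{align}
and define $V$ like $H$, with the two coordinates exchanged. For $m_{x,y}(i,j)=x^iy^j$ we have
\begin{equation}\label{eq:defect}
(m_{x,y}P-\lambda m_{x,y})(i,j)=
\begin{cases}
x^{i-1}y^{j-1}Q(x,y),& i,j>0,\\
x^{i-1}H(x,y),& i>0,\ j=0,\\
y^{j-1}V(x,y),& i=0,\ j>0,
\end{cases}
\end{equation}
outside a finite set of states that does not depend on $(x,y)$. For a homogeneous walk this set consists of the origin. We write $Q^+$ for the zero set of $Q$ in $(0,\infty)^2$, and $Q_x,Q_y$ for the partial derivatives of $Q$.

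\medskip
\noindent\emph{Assumptions:}
\begin{enumerate}
\item The walk is eventually homogeneous. It is non-singular: its interior steps lie neither on a line through $0$ nor in one of the half-planes $s\ge0$, $s\le0$, $t\ge0$, $t\le0$.
\item The measure $m$ is non-negative. Its mass may be infinite.
\item The set $\Gamma$ is a bounded subset of $(0,\infty)^2$, and $\sum|\alpha(\rho,\sigma)|<\infty$.
\end{enumerate}
Recurrence is not assumed, and neither is the separation condition on $\Gamma$ used in \cite{CBG}.

\section{The curve $Q^+$ and its rotation}\label{sec:curve}

In the coordinates $u=(\log x,\log y)$, the set $Q^+$ is the level set $f=\lambda$ of the strictly convex function $f(u)=\sum p_{s,t}e^{-su_1-tu_2}$. If $\lambda\le\inf f$, it has at most one point. Otherwise it bounds the convex set $\{f\le\lambda\}$, which has interior points and contains no line, so it is a connected analytic curve. We call this curve an \emph{oval} if $\{f\le\lambda\}$ is compact. That is the case when all eight steps occur.

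Let $\xi(x,y)=(x,c(x)/(a(x)y))$. This involution of $Q^+$ exchanges the two points with the same first coordinate. Let $\eta$ exchange the two points with the same second coordinate. Every pairwise-coupled subset of $Q^+$ lies in one orbit of the group generated by $\xi$ and $\eta$. The word \emph{orbit} will always refer to this group.

\begin{lemma}\label{lem:circle}
Let $\lambda>\inf f$ and parametrize $Q^+$ by the time of the flow $\dot x=-Q_y$, $\dot y=Q_x$. Then $\xi$ and $\eta$ are reflections of the time variable. On an oval, time can be rescaled to a coordinate $\ph\in\T=\R/2\pi\Z$ in which the rightmost, top, leftmost and bottom points are $0,\beta,\pi,\beta+\pi$, with $0<\beta<\pi$, and
\[
\xi\ph=-\ph,\qquad \eta\ph=2\beta-\ph .
\]
The function $Q_y$ is odd in $\ph$, is positive on $(0,\pi)$ and has simple zeros at $0$ and $\pi$.
\end{lemma}

\begin{proof}
The vector field is tangent to $Q^+$ and does not vanish on it. In logarithmic coordinates it equals $(-\partial_2f,\partial_1f)$, so it runs counterclockwise. The map $\xi$ preserves $x$ and changes the sign of $Q_y=2ay+b$. It therefore reverses the time element $-dx/Q_y$, and the same holds for $\eta$. On an oval the fixed points of $\xi$ are the rightmost and leftmost points, and those of $\eta$ are the top and bottom points. This gives the formulas. The arc $(0,\pi)$ carries the larger root $y$, so $Q_y>0$ there. At a zero of $Q_y$, its time derivative is $2aQ_x\ne0$.
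\end{proof}

On an oval, $\eta\xi$ is the rotation by $\theta=2\beta$. Infinite orbits exist exactly when $\beta/\pi$ is irrational. In that case every orbit has the form $C\cup(-C)$, where $C$ is a coset of $\theta\Z$ in $\T$. We call the orbit \emph{symmetric} if $C=-C$. There are four symmetric orbits, one through each of $0,\beta,\pi,\beta+\pi$.

We regard $H$ and $V$ as analytic functions on $\T$. Since
\begin{equation}\label{eq:oddpart}
H(\ph)-H(-\ph)=Q_y(\ph),
\end{equation}
$H$ is not identically zero, and by symmetry neither is $V$.

\begin{definition}[Number of boundary zeros]
For an oval, $Z$ is the number of zeros of $HV$ on $\T$, counted with multiplicity. The number of those in an orbit $O$ is $Z(O)$.
\end{definition}

\begin{lemma}\label{lem:eight}
If the walk is homogeneous and $Q^+$ is an oval, then $Z\le8$.
\end{lemma}

\begin{proof}
The product $H(\ph)H(-\ph)=ac-bh+h^2$ is a non-zero polynomial in $x$ of degree at most four. The function $x$ takes each value at most twice on $\T$, counted with multiplicity. So the product has at most eight zeros, and $H$ has at most four. The same bound holds for $V$.
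\end{proof}

\section{Constraints on infinite pairwise-coupled sets}\label{sec:constraints}

We first derive the equations for the coefficients. We then show that non-negativity of $m$ forces four boundary zeros, and that convergence forces four more. Invariance forces another two.

\subsection{Equations for the coefficients}

The first lemma is the moment argument of \cite[Theorem~14 and Lemma~18]{CBG}, in our setting.

\begin{lemma}\label{lem:coupling}
If $\Gamma$ induces a $\lambda$-balanced measure, then $\Gamma\subset Q^+$. If $Q^+$ is an oval and $\alpha$ is extended by zero to $\T$, then
\begin{equation}\label{eq:coupling}
(\alpha H)(\xi\ph)=-(\alpha H)(\ph),\qquad(\alpha V)(\eta\ph)=-(\alpha V)(\ph)\qquad(\ph\in\T).
\end{equation}
Conversely, if $\alpha$ is absolutely summable on an oval and satisfies \eqref{eq:coupling}, then the right-hand sides of \eqref{eq:defect}, weighted by $\alpha$, add up to zero at every state other than the origin.
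\end{lemma}

\begin{proof}
By \eqref{eq:defect}, for large $n$ all moments of the finite signed measure with atoms $\alpha\rho^n\sigma^nQ(\rho,\sigma)$ vanish. Its support is bounded, so it is zero by the Weierstrass theorem. The same argument on the horizontal axis gives $\sum_\sigma(\alpha H)(\rho,\sigma)=0$ for every $\rho$, which is the first equation in \eqref{eq:coupling}. The second is symmetric. For the converse, cancel the terms in pairs.
\end{proof}

Equations \eqref{eq:coupling} do not account for the states near the origin. When $\lambda=1$, the point $\one=(1,1)$ lies on $Q^+$. Moreover $H(1,y)=a(1)y-c(1)$, and similarly for $V$, so
\begin{equation}\label{eq:trivial}
H(\xi\one)=V(\eta\one)=0 .
\end{equation}
On an oval, $\hat H=H/(x-1)$ and $\hat V=V/(y-1)$ are therefore analytic except possibly at $\one$.

\begin{lemma}\label{lem:flux}
Let $\lambda=1$ and let $Q^+$ be an oval. Let $\alpha$ be absolutely summable and satisfy \eqref{eq:coupling} and $\alpha(\one)=0$. Then $mP-m$ has finite support, and its sum over all states is
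\[
\alpha(\xi\one)\hat H(\xi\one)+\alpha(\eta\one)\hat V(\eta\one),
\]
where a term with coefficient zero is omitted.
\end{lemma}

\begin{proof}
Define the right-hand side of \eqref{eq:defect} to be $0$ at the origin. Let $W(x,y)$ be the left-hand side minus the right-hand side, summed over all states. Finitely many states contribute, so $W$ is a Laurent polynomial. For $x,y\in(0,1)$ the left-hand side sums to zero, whence
\[
W=\frac{H}{x-1}+\frac{V}{y-1}-\frac{Q}{(x-1)(y-1)} .
\]
Thus $W=\hat H+\hat V$ on $\T\setminus\{\one\}$. By Lemma~\ref{lem:coupling}, $mP-m$ has finite support and sum $\sum\alpha W$.

The two involutions have no common fixed point, so we may assume $\xi\one\ne\one$. The function $\alpha\hat H$ is odd under $\xi$ away from $\one$ and $\xi\one$, and $\hat H$ is bounded near $\xi\one$. Hence $\sum|\alpha\hat H|<\infty$. As $W$ is bounded, also $\sum|\alpha\hat V|<\infty$. In both sums, all terms except the stated ones cancel in pairs.
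\end{proof}

\subsection{Constraints from non-negativity}\label{ssec:parity}

In this subsection $Q^+$ is an oval, and $\Gamma$ induces a $\lambda$-balanced measure and contains an infinite pairwise-coupled set. In particular, $\beta/\pi$ is irrational. Put $w=\alpha V$. By \eqref{eq:coupling},
\begin{equation}\label{eq:cocycle}
w(\ph+\theta)=G(\ph)w(\ph),\qquad G(\ph)=\frac{H(\ph)V(-\ph)}{H(-\ph)V(\ph)},
\end{equation}
whenever neither $\ph$ nor $-\ph$ is a zero of $HV$.

A \emph{forward tail} of a coset is a subset $\{\ph+k\theta:k\ge0\}$, and a \emph{backward tail} is defined with $k\le0$. By \eqref{eq:cocycle}, on a sufficiently remote tail $w$ vanishes everywhere or nowhere. Also $w\circ\eta=-w$, and $\eta$ maps backward tails of $C$ to forward tails of $-C$. So there is a coset with a forward tail on which $w$ has no zero. In particular, $\Gamma$ is dense in $\T$.

\begin{lemma}\label{lem:parity}
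The number $Z(O)$ is odd for the four symmetric orbits and even for all other orbits.
\end{lemma}

\begin{proof}
Let $\ph=(\rho,\sigma)$ lie on the arc $(0,\beta)$. In logarithmic coordinates, the outward normal $(n_1,n_2)$ at $\ph$ has positive entries, and $\ph$ is the unique maximizer of $n_1u_1+n_2u_2$ on the oval. Take $(i,j)=(\lfloor rn_1\rfloor,\lfloor rn_2\rfloor)$ and let $r\to\infty$. Dominated convergence gives $m(i,j)\rho^{-i}\sigma^{-j}\to\alpha(\ph)$. Therefore $\alpha\ge0$ on $(0,\beta)$.

The first $k\ge0$ with $\ph+k\theta\in(0,\beta)$ is a bounded step function of $\ph$. Apply \eqref{eq:cocycle} that many times. It follows that there is a step function $\chi:\T\to\{-1,1\}$ that equals the sign of $\alpha$ at all but finitely many points of $\Gamma$.

Since $\Gamma$ is dense, \eqref{eq:coupling} shows that the sign of $\chi H$ is odd under $\xi$ outside a finite set. The points where $\chi H$ changes sign thus form a $\xi$-invariant set that contains $0$ and $\pi$. Their number in an orbit $O$ has the parity of $|O\cap\{0,\pi\}|$. Likewise, the number of sign changes of $\chi V$ in $O$ has the parity of $|O\cap\{\beta,\beta+\pi\}|$. The claim follows from $HV=(\chi H)(\chi V)$.
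\end{proof}

\subsection{Constraints from convergence}

Let $\theta/2\pi$ be irrational, with continued fraction denominators $q_n$. Write $\|\ph\|$ for the distance from $\ph$ to $0$ in $\T$, and put $\delta_n=\|q_n\theta\|$. We use three standard facts for large $n$; see \cite[Chapters V and VI]{He}.
\begin{itemize}
\item[(F1)] We have $\|k\theta\|\ge\delta_{n-1}$ for $0<|k|<q_n$, and $\pi<q_n\delta_{n-1}<2\pi$.
\item[(F2)] Let $I$ and $I'$ be the short arcs from a point $\ph$ to $\ph+q_{n-1}\theta$ and to $\ph+q_n\theta$. The arcs $I+j\theta$, $0\le j<q_n$, and $I'+j\theta$, $0\le j<q_{n-1}$, tile $\T$.
\item[(F3)] (Denjoy--Koksma.) If $F$ has mean zero, then $|\sum_{0\le j<q_n}F(\ph+j\theta)|$ is at most the total variation of $F$.
\end{itemize}
If $G$ is a quotient of non-zero analytic functions on $\T$ and $C$ is a coset of $\theta\Z$, let $\nu(C)$ be the number of zeros minus the number of poles of $G$ in $C$.

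\begin{lemma}\label{lem:denjoy}
Suppose that $\int_\T\log|G|=0$, that $\nu(C_\pm)=\pm d$ for two distinct cosets $C_\pm$ and some $d\ge0$, and that $\nu$ vanishes on all other cosets. Let $w$ be a function on a coset $C$ that tends to zero along both tails, has no zero on some forward tail, and satisfies $w(\ph+\theta)=G(\ph)w(\ph)$ with finitely many exceptions. Then $d>0$, $C\ne C_\pm$, and $w$ vanishes on a backward tail.
\end{lemma}

\begin{proof}
\emph{Reduction to one zero and one pole.} Let $\ell(\ph)=\log\|\ph\|$. Choose $z_\pm\in C_\pm$ so that the forward tail starting at $z_+$ contains all zeros and poles of $G$ in $C_+$. A difference $\ell(\ph-z-\theta)-\ell(\ph-z)$ has the form $U(\ph+\theta)-U(\ph)$, with $U$ singular only at $z+\theta$. Moving the singularities of $\log|G|$ along their cosets in this way gives
\[
\log|G(\ph)|=g(\ph)+U(\ph+\theta)-U(\ph),\qquad g(\ph)=d\,\ell(\ph-z_+)-d\,\ell(\ph-z_-)+\psi(\ph).
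\]
Here $\psi$ is Lipschitz, $\int g=0$, and $U$ is continuous outside a finite set that does not contain $z_+$.

Let $S_k(\ph)=\sum_{0\le j<k}g(\ph+j\theta)$. Choose $\ph_0\in C$ whose forward tail avoids $z_\pm$, the zeros of $w$ and all exceptional points. Then
\begin{equation}\label{eq:Sk}
S_k(\ph_0)=\log|w(\ph_0+k\theta)|-U(\ph_0+k\theta)+\text{const}.
\end{equation}
In particular, $S_{q_n}(\ph_0)\to-\infty$.

\emph{Shape of $S_{q_n}$.} Put
\[
\Delta_n(\ph)=\min_{0\le j<q_n}\|\ph+j\theta\|,\qquad e_n(\ph)=\log\min\{1,\,2\Delta_n(\ph)/\delta_{n-1}\}.
\]
Let $L_n$ be the sum $S_{q_n}$ with $\ell$ replaced by $\ell_n=\max\{\ell,\log(\delta_{n-1}/2)\}$. By (F1), this replacement affects at most one of any $q_n$ consecutive points. Hence
\begin{equation}\label{eq:shape}
S_{q_n}(\ph)=L_n(\ph)+d\,e_n(\ph-z_+)-d\,e_n(\ph-z_-).
\end{equation}
The derivative $\ell_n'$ has mean zero and variation $O(q_n)$. By (F3), $L_n$ has Lipschitz constant $O(q_n)$, so it varies by $O(1)$ on an arc of length $\delta_{n-1}$.

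The function $e_n$ is a sum of truncated logarithms whose centres are at least $\delta_{n-1}$ apart. At most three of them matter on an arc $J$ of length at most $\delta_{n-1}$. Integrating them shows that
\begin{equation}\label{eq:mean}
\frac1{|J|}\int_Je_n\ge e_n(\ph)-O(1)\ \text{ for }\ph\in J,\qquad\frac1{|J|}\int_Je_n=O(1)\ \text{ if }|J|=\delta_{n-1}.
\end{equation}

\emph{Good scales.} Call $n$ good if $\Delta_n(\ph_0-z_+)\ge\delta_n/2$. There are infinitely many good $n$. Otherwise, for all large $n$ there is $j_n\in[0,q_n)$ with $\|\ph_0-z_++j_n\theta\|<\delta_n/2$. By (F1), $j_{n+1}=j_n$, so $z_+$ lies in the forward tail of $\ph_0$, which we excluded.

From now on $n\to\infty$ through good values. Since $\Delta_{n-1}\ge\Delta_n$,
\begin{equation}\label{eq:good}
e_k(\ph-z_+)\le e_k(\ph_0-z_+)+\log3\qquad\text{for }\|\ph-\ph_0\|\le\delta_n,\ k\in\{n-1,n\}.
\end{equation}
Take the arcs $I,I'$ of (F2) at $\ph_0$. Then $\int_IS_{q_n}+\int_{I'}S_{q_{n-1}}=\int g=0$. By \eqref{eq:shape}--\eqref{eq:good}, the mean of $S_{q_{n-1}}$ over $I'$ is at most $S_{q_{n-1}}(\ph_0)+O(1)$, which is eventually negative. So the mean of $S_{q_n}$ over $I$ is positive, and \eqref{eq:mean} gives $L_n(\ph_0)\ge-O(1)$. Consequently
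\begin{equation}\label{eq:key}
d\,e_n(\ph_0-z_+)-d\,e_n(\ph_0-z_-)\le S_{q_n}(\ph_0)+O(1)\longrightarrow-\infty .
\end{equation}
This proves $d>0$. Since $e_n(\ph_0-z_+)\ge\log(\delta_n/\delta_{n-1})$, it also proves
\begin{equation}\label{eq:far}
\Delta_n(\ph_0-z_-)/\delta_n\longrightarrow\infty .
\end{equation}

\emph{The cosets $C_\pm$.} If $C=C_-$, then $\ph_0=z_-+l\theta$ with $l\ge1$. Taking $j=q_n-l$ gives $\Delta_n(\ph_0-z_-)\le\delta_n$, contrary to \eqref{eq:far}.

If $C=C_+$, then $\ph_0=z_++l\theta$ with $l\ge1$. By \eqref{eq:key}, $S_{q_n}(\ph_0)\ge d\log(\delta_n/\delta_{n-1})-O(1)$. The last $l$ terms of this sum add up to $d\log\delta_n+O(1)$. Hence $S_{q_n-l}(\ph_0)\to+\infty$. But $\ph_0+(q_n-l)\theta$ tends to $z_+$, where $U$ is continuous, so this contradicts \eqref{eq:Sk}.

\emph{The backward tail.} Let $\ph_n=\ph_0-q_n\theta$. By \eqref{eq:far}, eventually $e_n(\ph_n-z_-)\ge e_n(\ph_0-z_-)-\log2$. With \eqref{eq:shape} and \eqref{eq:good} this gives
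\[
S_{q_n}(\ph_n)\le S_{q_n}(\ph_0)+O(1)\longrightarrow-\infty .
\]
Suppose that $w$ vanishes on no backward tail. Then it has no zero on some backward tail. Since $g$ is finite on $C$, we obtain $S_{q_n}(\ph_n)=\text{const}-\log|w(\ph_n)|+U(\ph_n)\to+\infty$, a contradiction.
\end{proof}

\subsection{Constraints on random walks}

\begin{theorem}\label{thm:lower}
Let $Q^+$ be an oval. If $\Gamma$ contains an infinite pairwise-coupled set and induces a $\lambda$-balanced measure $m$, then $Z\ge8$. If $\lambda=1$ and $m$ is invariant, then $Z\ge10$.
\end{theorem}

\begin{proof}
Take $w$ and $G$ from \eqref{eq:cocycle}. Since $G(-\ph)=1/G(\ph)$, we have $\int\log|G|=0$ and $\nu(-C)=-\nu(C)$. Call an orbit $C\cup(-C)$ \emph{charged} if $\nu(C)\ne0$. A charged orbit is not symmetric and contains a zero of $HV$. By Lemma~\ref{lem:parity} it contains at least two, while each symmetric orbit contains at least one. If there are two charged orbits, then $Z\ge4+2+2$.

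Otherwise, apply Lemma~\ref{lem:denjoy} to a coset $C$ with a forward tail on which $w$ has no zero. The lemma shows that a charged orbit exists, that it differs from $O=C\cup(-C)$, and that $w$ vanishes on a backward tail of $C$. The orbit $O$ is not symmetric, since otherwise $\eta$ would exchange forward and backward tails of $C$. It contains a zero of $HV$, since otherwise \eqref{eq:cocycle} would make $w$ non-zero on all of $C$. Hence $Z(O)\ge2$, and again $Z\ge8$.

Now let $m$ be invariant. The zeros in \eqref{eq:trivial} lie in the same coset. One belongs to $H$ and the other to $V$, so their contributions to $\nu$ cancel. Remove them from the count, each with multiplicity one. This changes neither $\nu$ nor any parity. So each symmetric orbit retains a zero, and each charged orbit retains two. We obtain $Z\ge10$ unless we are in the second case above and the two removed zeros are the only zeros in $O$.

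In that case $O$ is the two-sided chain
\[
\dots,\ \eta\xi\one,\ \xi\one,\ \one,\ \eta\one,\ \xi\eta\one,\ \dots
\]
Equations \eqref{eq:coupling} give $\alpha(\one)=0$. They also show that every coefficient to the left of $\one$ is a non-zero multiple of $\alpha(\xi\one)$, and every coefficient to the right is a non-zero multiple of $\alpha(\eta\one)$. The two zeros are simple, so $\hat H(\xi\one)\ne0$ and $\hat V(\eta\one)\ne0$. Since $mP=m$, Lemma~\ref{lem:flux} shows that $\alpha(\xi\one)$ and $\alpha(\eta\one)$ are both zero or both non-zero. This is impossible, because $w$ vanishes on a backward tail of $C$ and has no zero on a forward tail.
\end{proof}

We can now remove recurrence from the main condition of \cite{CBG}.

\begin{theorem}\label{thm:norec}
Suppose that an invariant measure of a homogeneous walk is induced by a set that contains an infinite pairwise-coupled set. Then $p_{1,0}=p_{1,1}=p_{0,1}=0$.
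\end{theorem}

\begin{proof}
By Lemma~\ref{lem:coupling}, $Q^+$ is infinite, so it is a curve. By Lemma~\ref{lem:eight} and Theorem~\ref{thm:lower}, it is not an oval. It is therefore parametrized by an interval of times, on which $\eta\xi$ is a translation. An infinite subset of an orbit then leaves every compact subset of $Q^+$. In logarithmic coordinates, $\Gamma$ is thus unbounded, although it is bounded above.

It follows that the convex set $\{f\le1\}$ contains a ray in a direction $-(n_1,n_2)\ne0$ with $n_1,n_2\ge0$. As $f$ is bounded on this ray, every step satisfies $sn_1+tn_2\le0$. Non-singularity forces $n_1,n_2>0$, which excludes the three steps.
\end{proof}

The hypothesis cannot be weakened to $|\Gamma|=\infty$. For two independent transient $M/M/1$ queues, multiply positive left eigenvectors of the two generators with small opposite eigenvalues. Each such product is an invariant measure with four terms, and countably many of them can be added.

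\section{Examples attaining the bounds}\label{sec:examples}

\subsection{Choice of the parameters}

Both examples have $H=0$ at the rightmost point $\ph=0$, and both use the chain that starts there:
\[
\ph_1=0,\qquad\ph_{2n}=2n\beta,\qquad\ph_{2n+1}=-2n\beta\qquad(n\ge1).
\]
Let $(\rho_k,\sigma_k)$ be the point $\ph_k$. Link $k$ joins $\ph_k$ to $\ph_{k+1}$, by $\xi$ for even $k$ and by $\eta$ for odd $k$. Put $\alpha_1=1$ and
\begin{equation}\label{eq:gk}
\alpha_{k+1}=g_k\alpha_k,\qquad g_k=\begin{cases}-H(\ph_k)/H(\ph_{k+1}),&k\text{ even},\\-V(\ph_k)/V(\ph_{k+1}),&k\text{ odd}.\end{cases}
\end{equation}
If $\beta/\pi$ is irrational and no denominator vanishes, the points are distinct and dense, and the coefficients satisfy \eqref{eq:coupling}.

We obtain convergence by making the chain almost terminate infinitely often. Fix any positive sequence $(\varepsilon_k)$. After decreasing it, we may assume $\varepsilon_k\le e^{-k^2}$.

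\begin{lemma}\label{lem:select}
Let $g_k=N_k/D_k$, where $N_k$ and $D_k$ are continuous on an open parameter set $\Omega\subset\R^2$. Suppose that there is a non-empty family of lines $\Lambda$ meeting $\Omega$, each with a positive integer index $n(\Lambda)$, such that:
\begin{itemize}
\item[(a)] $N_{n(\Lambda)}=0$ on $\Lambda\cap\Omega$;
\item[(b)] every open segment of $\Lambda\cap\Omega$ meets lines $\Lambda'$ of arbitrarily large index, at points where $D_k\ne0$ for all $k\le n(\Lambda')$;
\item[(c)] every such segment contains a point where $N_k\ne0$ for all $k\le n(\Lambda)-2$.
\end{itemize}
Then at some point of $\Omega$ all $N_k$ and $D_k$ are non-zero and $|\alpha_k|\le\varepsilon_k$ for all large $k$.
\end{lemma}

\begin{proof}
We construct open discs $\Omega_r\subset\Omega$ that meet lines $\Lambda_r$ of increasing index $n_r$. The first disc and line are arbitrary. Given $\Omega_r$ and $\Lambda_r$, use (b) to choose $\Lambda_{r+1}$ and a point of $\Omega_r\cap\Lambda_r\cap\Lambda_{r+1}$. By (a), at this point $\alpha_k=0$ for $n_r<k\le n_{r+1}$. On a neighbourhood of it, $|\alpha_k|<\varepsilon_k$ for these $k$, and $D_k\ne0$ for $k\le n_{r+1}$.

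By (c), the neighbourhood contains a point of $\Omega_r\cap\Lambda_{r+1}$ where $N_k\ne0$ for $k\le n_{r+1}-2$. Let $\Omega_{r+1}$ be a disc around this point, with closure in $\Omega_r$, on which all these conditions persist. Any point common to all the discs has the required properties.
\end{proof}

\subsection{Eight zeros: a quasi-stationary distribution}

\begin{theorem}\label{thm:qsd}
There are an irreducible, aperiodic, positive recurrent homogeneous walk with all $p_{s,t}>0$ and a number $\kappa\in(0,1)$ with the following property. The walk killed at the origin with probability $\kappa$ has a quasi-stationary distribution
\[
m(i,j)=\sum_{k\ge1}\alpha_k\rho_k^i\sigma_k^j,\qquad0<|\alpha_k|=O(\varepsilon_k).
\]
The points $(\rho_k,\sigma_k)$ are distinct and form a pairwise-coupled set that is dense in an oval $Q^+\subset(0,1)^2$. For this walk $Z=8$.
\end{theorem}

\begin{proof}
We first work with polynomials and turn them into transition probabilities at the end.

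\emph{The curve.} Give the steps $\pm(1,-1)$ weight $1$ and the other six steps weight $\omega$, with $\omega$ close to $1/20$. Call these weights $\omega_{s,t}$. For small $r>0$ put
\[
Q(x,y)=xy\Big(\sum\omega_{s,t}(x^{-s}y^{-t}-1)-r^2\Big).
\]
This is a positive multiple of a polynomial \eqref{eq:Q} whose curve is an oval. It is symmetric in $x$ and $y$, and the exchange of coordinates acts as $\ph\mapsto\beta-\ph$. Let $[x_l,x_r]$ be the range of either coordinate on the oval, and put
\[
E(x)=(x-x_l)(x_r-x),\qquad\Psi(\ph)=E(x)/Q_y(x,y).
\]
The function $\Psi$ is analytic and odd. It vanishes at $0$ and $\pi$ and is positive between them.

We claim that $\Psi(\pi-\ph)=\Psi(\ph)$ and that $\Psi$ increases strictly on $[0,\pi/2]$. On the oval $Q_y^2=b^2-4ac=EK$, where $K$ is a polynomial in $x$ of degree at most two. Thus $Q_y=\Psi K$ and $E=\Psi^2K$. Differentiating the last identity along the flow gives $2\dot\Psi=-(E'-\Psi^2K')$. So $4\dot\Psi^2$ is the discriminant of the quadratic $E-\Psi^2K$, which is a polynomial in $\Psi$. Hence $\ddot\Psi$ is a polynomial in $\Psi$, and $\Psi$ is symmetric about each of its critical points. A critical point in $(0,\pi)$ must then lie midway between the zeros $0$ and $\pi$. This proves the claim.

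In the variables $u=r^{-1}(\log x,\log y)$, the equation of the oval is analytic in $(r,\omega)$ up to and including $r=0$. At $r=0$ it reads
\[
(1+2\omega)(u_1^2+u_2^2)-2(1-\omega)u_1u_2=1,
\]
and the flow is harmonic motion. Therefore $\beta$ is analytic in $(r,\omega)$. As $r\to0$, uniformly for $\omega$ near $1/20$,
\[
\cos\beta\to\frac{1-\omega}{1+2\omega},\qquad\Psi=O(r),\qquad\frac{\Psi(\ph)}{\Psi(\pi/2)}\to\sin\ph .
\]
For $\omega=1/20$ the limit of $\cos\beta$ is $19/22<\sqrt3/2$, and that of $(1-\cos\beta)/(1+\cos\beta)$ is $3/41<1/13$. For small $r$ and $\omega$ near $1/20$ we thus have
\begin{equation}\label{eq:small}
\frac\pi6<\beta<\frac\pi2,\qquad\frac{\Psi(\pi/2)-\Psi(\pi/2-\beta)}{\Psi(\pi/2)+\Psi(\pi/2-\beta)}<\frac1{13},
\end{equation}
and also
\begin{equation}\label{eq:large}
x_r<2,\qquad\frac{-b(x)-E(x)/\Psi(\pi/2)}{2a(x)}>2\quad\text{for all }x\ge2 .
\end{equation}
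Fix such an $r$, so small that $\beta$ is not constant in $\omega$. On a subinterval of values of $\omega$ we can use $\beta$ itself as the parameter. Let $J$ be the resulting open interval of values of $\beta$.

\emph{The boundary polynomials.} Let $\Omega=\{(\beta,B):\beta\in J,\ \pi/2-\beta<B<\pi/2\}$, and put
\[
H=\frac12\Big(Q_y-\frac{E(x)}{\Psi(B)}\Big)=a(x)y+h(x),\qquad h=\frac12\Big(b-\frac E{\Psi(B)}\Big).
\]
The constant and leading coefficients of the quadratic $h$ are positive. Define $V$ by exchanging $x$ and $y$ and replacing $B$ by $B+\beta$. On the oval, $H=\frac12Q_y(1-\Psi(\ph)/\Psi(B))$. So $H$ has the four zeros $0,\pi,B,\pi-B$. Similarly $V$ has four zeros, and $Z=8$.

Put $B_k=B$ for even $k$ and $B_k=B+\beta$ for odd $k$. After the common factor is cancelled, \eqref{eq:gk} becomes $g_k=N_k/D_k$ with
\[
N_k=\Psi(B_k)-\Psi(k\beta),\qquad D_k=\Psi(B_k)+\Psi(k\beta).
\]

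\emph{Convergence.} With congruences taken modulo $2\pi$, the properties of $\Psi$ give
\begin{align*}
N_k=0&\iff B\equiv2j\beta,\ k\in\{2j,2j+1\},\ \text{ or }\ \pi-B\equiv2j\beta,\ k\in\{2j-1,2j\};\\
D_k=0&\iff B\equiv-2j\beta,\ k\in\{2j-1,2j\},\ \text{ or }\ \pi-B\equiv-2j\beta,\ k\in\{2j,2j+1\}.
\end{align*}
For $n\ge1$ take those lines $B\equiv2n\beta$ and $\pi-B\equiv2n\beta$ that meet $\Omega$, with index $2n$. Such lines exist for large $n$. Condition (a) of Lemma~\ref{lem:select} holds, and (c) holds at every point with $\beta/\pi$ irrational.

For (b), take on a line of index $2n$ the point with $\beta=\pi l/(2q)$. Here $q>2n$ is a large prime, and $l$ is odd and not divisible by $q$. Every segment contains such points. Put $n'=q-n$. Then $2(n+n')\beta\equiv\pi$, so $B$ and $\pi-B$ are congruent to $2n\beta$ and $2n'\beta$ in some order. The point therefore lies on a line of index $2n'$. Since $2\beta$ has order $2q$ in $\T$, the equation $D_k=0$ requires $j\equiv-n$ or $j\equiv-n'$ modulo $2q$. Then $j\ge2q-n'=n'+2n$, and so $k>2n'$.

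Fix a parameter supplied by Lemma~\ref{lem:select}. For it $\beta/\pi$ is irrational. Otherwise the non-zero sequence $(g_k)$ would be periodic, which is incompatible with $|\alpha_k|\le e^{-k^2}$ for large $k$.

\emph{Positivity.} Fix $(i,j)$ and put $t_k=|\alpha_k|\rho_k^i\sigma_k^j$. Call link $k$ descending if $k\beta$ lies in $(0,\pi)$ modulo $2\pi$, and ascending otherwise. A descending link keeps one coordinate, lowers the other and has $|g_k|<1$, so $t_{k+1}\le|g_k|t_k\le t_k$. For an ascending link, $t_k\le|g_k|^{-1}t_{k+1}\le t_{k+1}$. The links form alternating descending and ascending runs, each with at most six links because $\beta>\pi/6$. Call the first point of a descending run a peak. The point $\ph_1$ is a peak.

Each run has exactly one link with $g_k<0$. Indeed, put $\gamma=\pi/2-B\in(0,\beta)$. In a descending run, $g_k<0$ means $\|k\beta-\pi/2\|<\gamma$ for even $k$, and $\|k\beta-\pi/2\|<\beta-\gamma$ for odd $k$. Only the two consecutive values of $k\beta$ that enclose $\pi/2$ can qualify. Their distances to $\pi/2$ add up to $\beta$, and no $g_k$ is zero, so exactly one does. Ascending runs are treated in the same way at $3\pi/2$.

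It follows that all peaks have positive coefficients. A point with a negative coefficient is separated from the peak of its run by the negative link. At that link, $\Psi(B_k)$ and $|\Psi(k\beta)|$ both lie between $\Psi(\pi/2-\beta)$ and $\Psi(\pi/2)$. By \eqref{eq:small}, the term of such a point is at most $1/13$ of the term of the peak in absolute value. The runs adjacent to a peak contain at most twelve other points. Hence
\[
m(i,j)\ge\frac1{13}\sum_{\text{peaks }k}t_k>0 .
\]

\emph{Transition probabilities.} Let $Y(x)=(h(x)-b(x))/a(x)$, and let $X(y)$ be the corresponding function for $V$. The value $Y(x_r)=-b(x_r)/(2a(x_r))$ is the height of the rightmost point, so $Y(x_r)<x_r$. Likewise $X(x_r)<x_r$. By \eqref{eq:large}, $X$ and $Y$ exceed $2$ on $[2,\infty)$. Let $x'\in(x_r,2)$ be the largest solution of $Y(x')=x_r$. Then $X(Y(x'))<x'$ and $X(Y(2))>2$. So there are $x_*,y_*>x_r$ with $y_*=Y(x_*)$ and $x_*=X(y_*)$.

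For small $\tau>0$ replace $Q,H,V$ by
\begin{equation}\label{eq:gauge}
\frac{\tau}{x_*y_*}Q(x_*x,y_*y),\qquad\frac\tau{x_*}H(x_*x,y_*y),\qquad\frac\tau{y_*}V(x_*x,y_*y).
\end{equation}
This moves the oval into $(0,1)^2$, preserves $\beta$ and the $\alpha_k$, and multiplies $m(i,j)$ by $x_*^{-i}y_*^{-j}$. Normalize $m$ to mass one. It does not depend on $\tau$.

The new polynomials still have the form $Q=ay^2+by+c$ and $H=ay+h$. In addition $h(1)=a(1)+b(1)$, with the analogous identity for $V$. Read off $h_{\pm1}$, $v_{\pm1}$ and the eight $p_{s,t}$ with $(s,t)\ne(0,0)$ from their coefficients. These numbers are positive and $O(\tau)$. Let the holding probabilities take the remaining mass, and put $\lambda=1-Q(1,1)$. Since $(1,1)$ is outside the oval, $0<\lambda<1$.

The coefficient of $xy$ in $Q$ is then $p_{0,0}-\lambda$. Because $h(1)=1-\lambda-c(1)$, the coefficient of $x$ in $h$ is $h_0-\lambda$, and likewise for $V$. So \eqref{eq:gauge} are the polynomials of a homogeneous walk at the eigenvalue $\lambda$. This walk is irreducible and aperiodic.

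By Lemma~\ref{lem:coupling}, $mP-\lambda m$ vanishes outside the origin. Its total is $1-\lambda$. Therefore $mP_\kappa=\lambda m$ for $\kappa=(1-\lambda)/m(0,0)$, and for small $\tau$ this $\kappa$ is less than the holding probability of the origin.

Started from $m$, the killed walk has a geometric lifetime, and it visits the origin before it dies. As $m>0$, the origin has finite mean hitting time from every other state. The walk without killing is thus positive recurrent.
\end{proof}

Since the oval is a compact subset of $(0,1)^2$, this example also satisfies the convergence assumption $\sum|\alpha_k|(1-\rho_k)^{-1}(1-\sigma_k)^{-1}<\infty$ of \cite{CBG}.

\subsection{Ten zeros: an invariant measure with positive coefficients}

In this subsection $\lambda=1$, all eight steps have positive probability, and $M_x,M_y\ge0$ are not both zero. Then $Q^+$ is an oval. Let $[x_l,x_r]$ be the range of $x$ on it, and let $y_-(x)$ be the smaller root of $Q(x,\cdot)$. We have $y_-(1)=1$. The point $x=1$ lies in $(x_l,x_r)$ if $M_y>0$, and it is an endpoint if $M_y=0$.

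\begin{lemma}\label{lem:axis}
Let $\zeta$ range over a compact subinterval of $(x_l,x_r)\setminus\{1\}$. There are probabilities $h_s$ with a fixed finite range, continuous in $\zeta$ and with $\sum h_s=1-c(1)$, such that $H$ has the following properties. It has simple zeros at $0$ and $\pi$ and is negative on $(-\pi,0)$. On $(0,\pi)$ it is positive, except for a double zero at $x=\zeta$ and, if $M_y>0$, a double zero at $x=1$.
\end{lemma}

\begin{proof}
The root $y_-$ is the increasing limit of the iteration $y\mapsto(c+(b+x)y+ay^2)/x$ started at $0$. So it is a Laurent series with positive coefficients that converges on $[x_l,x_r]$. The same holds for
\[
F_*(x)=1+\frac{b(x)+a(x)y_-(x)}x=\sum_{s\in\Z}\gamma_sx^s .
\]
If $F=\sum h_sx^{-s}$, then $H=x(F-F_*)$ on the upper arc $[0,\pi]$. Put
\[
\Pi(x)=x^{-3}(x-x_l)(x_r-x)(x-\zeta)^2(x-1)^2,
\]
omitting the last factor if $M_y=0$. For $L>3$ define
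\[
R_L^+=\sum_{s>L}\gamma_s\big(x_r^{s-L}x^L-x^s\big),\qquad R_L^-=\sum_{s<-L}\gamma_s\big(x_l^{s+L}x^{-L}-x^s\big).
\]
Both functions are non-negative on $[x_l,x_r]$, and $R_L^+(x_r)=R_L^-(x_l)=0$. As $L\to\infty$ they tend to zero locally uniformly on the complex domains $|x|<x_r$ and $|x|>x_l$, respectively. The sum $F_*+R_L^++R_L^-$ is a Laurent polynomial with non-negative coefficients, which equal $\gamma_s$ for $|s|<L$.

Let $x^3I_L$ be the Hermite interpolation polynomial of $x^3(R_L^++R_L^-)$ at the zeros of $\Pi$. Its degree is at most five and its coefficients tend to zero. Put
\[
F=F_*+R_L^++R_L^--I_L+\delta\,\Pi .
\]
For small fixed $\delta>0$ and large $L$, the coefficients of $F$ are non-negative.

On compact subsets of $(x_l,x_r)$, the analytic function $(R_L^++R_L^--I_L)/\Pi$ tends uniformly to zero. Near $x_r$ we have $R_L^+\ge0$, and $(R_L^--I_L)/\Pi$ tends uniformly to zero. The situation near $x_l$ is symmetric. All estimates are uniform in $\zeta$. So for one large $L$ we have $F-F_*\ge\delta\Pi/2$ on $[x_l,x_r]$, with equality at the zeros of $\Pi$. This proves the assertions on $(0,\pi)$ and gives $H(0)=H(\pi)=0$. It also gives $F(1)=F_*(1)=1-c(1)$.

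On the lower arc, $H/x=ay_-/x+F-1$ is strictly convex in $\log x$ and vanishes at both ends, so it is negative in between. The zeros at $0$ and $\pi$ are simple by \eqref{eq:oddpart}.
\end{proof}

\begin{theorem}\label{thm:pos}
Consider interior probabilities for which all eight steps occur, $M_x,M_y\ge0$ are not both zero, and $\beta/\pi$ is irrational. There is an irreducible, eventually homogeneous walk with these probabilities that has an invariant measure
\[
m(i,j)=\sum_{k\ge1}\alpha_k\rho_k^i\sigma_k^j,\qquad0<\alpha_k=O(\varepsilon_k),
\]
of infinite mass. The points $(\rho_k,\sigma_k)$ are distinct and form a pairwise-coupled set that is dense in $Q^+$. We have $Z=12$ if $M_xM_y>0$ and $Z=10$ otherwise. The second case occurs.
\end{theorem}

\begin{proof}
The point $\one$ lies in at most one of the orbits of $0$ and $\beta$. After exchanging the coordinates if necessary, we may assume that it is not in the orbit $\{\ph_k\}$ of $0$.

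Take $H$ from Lemma~\ref{lem:axis} and $V$ from its mirror image. Let $B$ and $B'$ be the positions on $\T$ of their adjustable double zeros, and let $(B,B')$ range over an open rectangle $\Omega$. Apart from the zero of $H$ at $\ph_1$, only these two zeros can lie in the orbit of $0$.

Apply Lemma~\ref{lem:select} to the numerators and denominators in \eqref{eq:gk}. Use the lines $B=\ph_n$ for even $n$ and $B'=\ph_n$ for odd $n$, with index $n$. Condition (a) is immediate, and (c) holds whenever the other parameter is outside the orbit. For (b), the points of even index are dense in $\T$, and so are those of odd index. At a crossing, $B$ has even index and $B'$ has odd index. No denominator vanishes there, since the denominators evaluate $H$ at odd indices greater than $1$ and $V$ at even indices.

For the resulting parameter, $H$ has opposite signs at the two ends of every even link, and $V$ has opposite signs at the two ends of every odd link. So all $g_k$ and all $\alpha_k$ are positive. The mass of $m$ is infinite because $\rho_1=x_r>1$.

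It remains to define the walk near the origin. Provisionally, let a jump along an axis stop at the origin if it would pass it, and let the origin jump to $(1,1)$. This walk is irreducible. The coefficients at $\one$, $\xi\one$ and $\eta\one$ are zero. By Lemma~\ref{lem:flux}, $mP-m$ is supported on a non-empty finite set $A$ and has sum zero. Thus the total flow into $A$ equals $m(A)$.

Now redirect every transition that ends in $A$ to a random state of $A$ with law $m(\cdot)/m(A)$. This changes the transitions out of finitely many states and removes none. The flow into each $z\in A$ becomes $m(z)$, and the flow into every other state is unchanged. So $m$ is invariant.

The values of $Z$ follow from Lemma~\ref{lem:axis}. For an example with $Z=10$, take the polynomial $Q$ selected in the proof of Theorem~\ref{thm:qsd}, and rescale it as in \eqref{eq:gauge} with $(x_*,y_*)$ equal to its leftmost point. This preserves $\beta$ and gives an interior law with $\lambda=1$, $M_y=-Q_y(1,1)=0$ and $M_x=-Q_x(1,1)>0$.
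\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under the assumptions of Section~\ref{sec:model}, the least number of boundary zeros that allows an infinite pairwise-coupled set on an oval is exactly eight for $\lambda$-balanced measures and exactly ten for invariant measures. A homogeneous walk can have eight zeros but not ten. For this reason the exclusion of steps to the north, northeast and east in \cite{CBG} extends to infinite chains in invariant measures of any mass, and fails for quasi-stationary distributions. If infinite mass and eventually homogeneous walks are both admitted, this exclusion fails for invariant measures too, and so does the need for a negative coefficient.

The examples are necessarily exceptional, since Lemma~\ref{lem:parity} places a boundary zero on each of four prescribed countable sets. We do not claim that the distribution in Theorem~\ref{thm:qsd} is the conditional limit law from a fixed starting state. We also leave open whether a similar distribution exists when the walk is absorbed at its first visit to the origin.

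\end{document}
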